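# OPTIMAL GLOBAL MINIMIZATION OF FUNCTIONS THAT ARE CONVEX IN UNKNOWN MOVING-ASYMPTOTE VARIABLES

Claude

*Autonomous unpublished manuscript*

We study non-convex, non-separable problems on $[-1,1]^n$ whose $L$-Lipschitz objective and constraints become convex in the reciprocal variables $1/(d_j-x_j)$, for common asymptotes $d_j$ that are not known. We give a method that reaches global accuracy $\varepsilon$ within $\lceil 14n\ln(12L/\varepsilon)\rceil$ first-order evaluations, wherever the asymptotes lie outside $(-1,1)$. This order is optimal even for convex problems, while finding valid asymptotes can take exponentially many evaluations. A variant needs only polynomially many arithmetic operations. The evaluation bound extends, up to constants, to unknown matrix asymptotes. Bounds polynomial in $n$ and $\ln(1/\varepsilon)$ are also proved for unknown coordinatewise changes of variables that obey a uniform analyticity bound and, counting evaluations only, for non-separable changes from a known family with Lipschitz dependence on polynomially many parameters.

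*2020 Mathematics Subject Classification.* 65K05, 90C26, 90C60.

*Keywords and Phrases:* Method of Moving Asymptotes, Hidden Convexity, Global Convergence, Cutting Planes, Oracle Complexity.

## 1. MOTIVATION AND EARLIER WORK

Let $\Omega=(-1,1)^n$. The problem is to find a global solution $x_*$ of

$$\min\{f_0(x):\ x\in\overline\Omega,\ f_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $m=0$ is allowed. A point $x\in\overline\Omega$ is an *$\varepsilon$-solution* if $f_0(x)\le f_0(x_*)+\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i\ge1$.

The method of moving asymptotes [**21**] rests on the observation that many design problems are simpler in intervening variables $y_j=\varphi_j(x_j)$, in particular in the variables $1/(d_j-x_j)$. Good asymptotes $d_j$ are not known beforehand, so they are adjusted during the run. Safeguarded versions converge toward the set of Karush–Kuhn–Tucker points [**22**].

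Extending [**2**], Guessab and Driouch [**12**] looked for an explicit method that converges globally and geometrically on non-convex functions. They replace the second derivative $f_{,,jj}$ by $|f_{,,jj}+wf_{,j}|$, where $f_{,j}=\partial f/\partial x_j$ and $w$ is a weight function. Three difficulties remain:

- The user has to supply the weight.
- The convergence theorem assumes a small initial gradient and a bound involving all later iterates.
- The scheme proposed for non-convex non-separable functions comes without a convergence proof.

The weighted curvature has a geometric meaning. Give each coordinate its own weight $w_j=-\varphi_j''/\varphi_j'$, a function of that coordinate alone. If $f=F\circ\varphi$ is twice differentiable, then

$$\nabla^2f(x)+\operatorname{diag}\big(w_j(x_j)f_{,j}(x)\big)=D\varphi(x)\,\nabla^2F(\varphi(x))\,D\varphi(x).\tag{2}$$

So the weighted Hessian is positive semidefinite exactly when $f$ is convex in the intervening variables. This raises the question of whether the mere existence of good asymptotes or weights is enough for fast global convergence.

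This paper gives three answers.

- Unknown asymptotes cost only a constant factor. The number of evaluations required is $\Theta(n\ln(L/\varepsilon))$, as in convex optimization (Theorem 1). No smoothness, growth condition or constraint qualification is needed. The method does not identify the asymptotes, a task that can take exponentially many evaluations (Proposition 7).
- For unknown analytic weights with uniform bounds, the work is polynomial in $n$ and $\ln(L/\varepsilon)$ (Theorem 4).
- Geometric convergence persists for unknown matrix asymptotes (Theorem 5) and, in terms of evaluations, for Lipschitz parametric families of non-separable changes of variables (Theorem 6).

Convexity under an unknown change of variables is usually called *hidden convexity* [**6**, **8**]. The available bounds allow general maps, but without a growth condition they are powers of $1/\varepsilon$, with constants that depend on the distortion of the map. Fatkhullin, He, Lan and Wolf [**7**] obtain $\tilde O(\varepsilon^{-3})$ for non-smooth and $\tilde O(\varepsilon^{-1})$ for smooth constrained problems. A non-smooth bound $\tilde O(\varepsilon^{-2})$ is reported in [**24**]. Logarithmic dependence on $1/\varepsilon$ is known for star-convex functions [**15**], under the Minty condition [**1**], and for geodesically convex functions in certain known geometries [**5**]. Here the geometry is unknown, and the sublevel sets need not be star-shaped. We know of no earlier bound polynomial in $n$ and $\ln(1/\varepsilon)$ for our classes.

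Our method cuts in a space of vector fields and evaluates the problem at a zero of the central field. This mechanism comes from game theory: see the "ellipsoid against hope" of Papadimitriou and Roughgarden [**18**], the fixed-point template of [**9**], and the expected variational inequalities of Zhang et al. [**26**]. The last paper treats affine fields in polynomial time and shows that general quadratic fields lead to PPAD-hard problems. A link between correlated equilibria and optimizers of a concave potential is due to Neyman [**17**]. Our contribution is to show that unknown asymptotes lead to a small linear space of quadratic fields whose zeros are explicit, and to derive the complexity bounds above.

Section 2 constructs the method and Section 3 proves its convergence. Section 4 treats more general changes of variables. Section 5 contains examples and the lower bound for identification, and Section 6 concludes.

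## 2. A CUTTING-PLANE METHOD FOR UNKNOWN ASYMPTOTES

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_*$ for its dual.

**Assumption 1.** Problem (1) is feasible, and $f_0,\dots,f_m$ are $L$-Lipschitz on $\overline\Omega$ for $\|\cdot\|$.

**Assumption 2.** On $\Omega$ we have $f_i=F_i\circ\varphi$ for $i=0,\dots,m$. Here $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, with $\varphi_j\in C^2(-1,1)$ and $\varphi_j'>0$, and each $F_i$ is convex on the open box $\varphi(\Omega)$.

Neither $\varphi$ nor the $F_i$ are available. An *evaluation* at $x\in\Omega$ returns the values $f_i(x)$ and vectors $g_i=D\varphi(x)^Ts_i$ with $s_i\in\partial F_i(\varphi(x))$. If $f_i$ is differentiable, then $g_i=\nabla f_i(x)$.

For $z\in\Omega$ define the vector field

$$v^z(x)=D\varphi(x)^{-1}\big(\varphi(z)-\varphi(x)\big).\tag{3}$$

Convexity of $F_i$ gives the inequality familiar from invexity [**13**],

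$$f_i(z)\ge f_i(x)+\langle g_i,v^z(x)\rangle.\tag{4}$$

Taking $z=x+th$ and letting $t\downarrow0$ shows that $\|g_i\|_*\le L$.

The moving-asymptote variables are

$$\varphi_j(t)=\frac{t}{1-b_jt},\qquad b_j\in[-1,1].\tag{5}$$

For $b_j\ne0$ this is an affine function of $1/(d_j-t)$, with $d_j=1/b_j$. The case $b_j=0$ is an asymptote at infinity. For these variables,

$$v^z_j(x)=\frac{(z_j-x_j)(1-b_jx_j)}{1-b_jz_j}.\tag{6}$$

This is a quadratic polynomial in $x_j$, whose zeros are the target $z_j$ and the asymptote $d_j$. Inequality (4) is nonlinear in the unknowns $(z,b)$, but it is linear in the coefficients of these polynomials. We therefore search over the coefficients.

For $c=(p_j,a_j,q_j)_{j\le n}\in\mathbb R^{3n}$, let $u_c$ be the field with components

$$u_{c,j}(x)=p_jT_j^2+2a_jT_jS_j-q_jS_j^2,\qquad T_j=\frac{1-x_j}2,\quad S_j=\frac{1+x_j}2.\tag{7}$$

The field (6) has coefficients

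$$p_j=\frac{(1+z_j)(1+b_j)}{1-b_jz_j},\qquad a_j=\frac{z_j-b_j}{1-b_jz_j},\qquad q_j=\frac{(1-z_j)(1-b_j)}{1-b_jz_j}.\tag{8}$$

If all $p_j,q_j>0$, then $u_c$ has a unique zero $x(c)$ in $\Omega$. Solving for $S_j/T_j$ gives

$$x_j(c)=\frac{y_j-1}{y_j+1},\qquad y_j=\frac{a_j+\sqrt{a_j^2+p_jq_j}}{q_j}.\tag{9}$$

Fix a tolerance $\varepsilon>0$. At a point $x$, let $g(x)=g_i$ for the first $i\ge1$ with $f_i(x)>\varepsilon$. If there is no such index, let $g(x)=g_0$.

The method starts from the box $K_0=([0,1]\times[-1,1]\times[0,1])^n$. At step $k$ it takes the centroid $c^{(k)}$ of $K_k$ and sets

$$x^{(k)}=x(c^{(k)}),\qquad K_{k+1}=\big\{c\in K_k:\ \langle g(x^{(k)}),\,u_{c-c^{(k)}}(x^{(k)})\rangle\le0\big\}.\tag{10}$$

It stops if $g(x^{(k)})=0$.

## 3. CONVERGENCE ANALYSIS

### 3.1 Convergence study

From now on $0<\varepsilon\le2L$, and

$$\delta=\frac{\varepsilon}{2L},\qquad z=(1-\delta)x_*,\qquad \ell=\ln\frac{12L}{\varepsilon}.$$

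By an *operation* we mean an arithmetic operation, comparison or square root on real numbers. The selection of $g(x)$ is counted as part of an evaluation.

**Theorem 1.** *Let Assumptions 1 and 2 hold with the variables (5), for some unknown $b\in[-1,1]^n$.*

1. *One of the first $\lceil14n\ell\rceil$ iterates of (10) is an $\varepsilon$-solution.*
2. *If $m=0$, the iterates do not depend on $\varepsilon$ or $L$, and for all $k\ge1$,*
$$\min_{0\le i<k}f_0(x^{(i)})-f_0(x_*)\le12L\,e^{-k/(14n)}.\tag{11}$$
3. *A variant using ellipsoids finds an $\varepsilon$-solution in $O(n^2(\ell+\ln n))$ steps. Each step takes $O(n^2)$ operations and at most one evaluation.*

The case $b=0$ contains all convex $L$-Lipschitz functions on the cube. For small $\varepsilon/L$, these already require $\Omega(n\ln(L/\varepsilon))$ evaluations [**16**], also for randomized methods [**3**]. Part 1 is therefore optimal up to an absolute constant.

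The proof uses two lemmas. They rely only on Assumption 1, on (4) and on $\|g_i\|_*\le L$. They remain valid when $\Omega$ is the open unit ball of any norm, which we use in Section 4.

**Lemma 2.** *If $x\in\Omega$ is not an $\varepsilon$-solution, then $\langle g(x),v^z(x)\rangle<-L\delta$.*

*Proof.* Since $\|z-x_*\|\le\delta$, we have $f_0(z)\le f_0(x_*)+L\delta$ and $f_i(z)\le L\delta$ for $i\ge1$. If a constraint is selected at $x$, its value exceeds $\varepsilon=2L\delta$. Otherwise $f_0(x)>f_0(x_*)+2L\delta$. In both cases the selected function satisfies $f_i(z)-f_i(x)<-L\delta$, and (4) applies. □

Aiming at $z$ instead of $x_*$ is what makes our bounds independent of the asymptotes.

**Lemma 3.** *Let $u_c$, $c\in\mathbb R^N$, be fields on a set $D\subset\Omega$ that depend linearly on $c$ and include all constant fields. Let $K_0\subset\mathbb R^N$ be a convex body, let $R,\Lambda\ge1$, and put $\theta=\delta/(8R\Lambda)$. Suppose that:*

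*(a) $\|u_c(x)\|\le\Lambda$ for all $c\in K_0$ and $x\in D$;*

*(b) some $c_*\in K_0$ satisfies $\|Ru_{c_*}(x)-v^z(x)\|\le\delta/2$ for all $x\in D$;*

*(c) for each interior point $c$ of $K_0$, a point $x(c)\in D$ with $\|u_c(x(c))\|\le\theta\Lambda$ is given.*

*Then one of the first $k$ iterates of (10) is an $\varepsilon$-solution as soon as $0.45\,k\ge N\ln(1/\theta)$.*

*If $K_0\subset[-1,1]^N$ is a box with sides at least $1$, an ellipsoid variant reaches an $\varepsilon$-solution in $O(N^2\ln(N/\theta))$ steps. Each step takes $O(N^2)$ operations, and at most one computation of $x(c)$ and one evaluation.*

*Proof.* Put $K_*=(1-\theta)c_*+\theta K_0$. This set lies in $K_0$ and has volume $\theta^N\operatorname{vol}K_0$.

Let $\bar c$ be an interior point of $K_0$, and suppose that $x=x(\bar c)$ is not an $\varepsilon$-solution. Write $g=g(x)$. Lemma 2 and (b) give

$$\langle g,u_{c_*}(x)\rangle<-\frac{L\delta}{2R}=-4\theta L\Lambda.$$

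Since $\theta\le1/2$, conditions (a) and (c) give, for every $c\in K_*$,

$$\langle g,u_c(x)\rangle<-4(1-\theta)\theta L\Lambda+\theta L\Lambda\le-\theta L\Lambda\le\langle g,u_{\bar c}(x)\rangle.\tag{12}$$

So the cut in (10) is a proper half-space, its boundary passes through $\bar c$, and it contains $K_*$.

By Grünbaum's theorem [**11**], a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<e^{-0.45}$ of its volume. If none of the first $k$ iterates is an $\varepsilon$-solution, then $K_*\subset K_k$, and so $\theta^N<e^{-0.45k}$. This proves the first claim.

For the second claim, start from the Euclidean ball of radius $\sqrt N$ about the origin. Its volume is at most $(2\sqrt N)^N\operatorname{vol}K_0$. If the centre of the current ellipsoid is interior to $K_0$, use the cut in (10). Otherwise use a coordinate half-space that contains $K_0$ and has the centre on its boundary.

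The standard update encloses the remaining half-ellipsoid in a new ellipsoid. It takes $O(N^2)$ operations and multiplies the volume by less than $e^{-1/(2N)}$ [**10**, Chapter 3]. Until an $\varepsilon$-solution is met, every ellipsoid contains $K_*$. This can last at most $2N^2\ln(2\sqrt N/\theta)$ steps. □

*Proof of Theorem 1.* Apply Lemma 3 to the fields (7), with $D=\Omega$ and $N=3n$. Since $T_j+S_j=1$, the constant fields are included and (a) holds with $\Lambda=1$. Formula (9) gives (c).

We have $1-b_jz_j\ge\delta$. The coefficients (8) therefore have modulus at most $R=4/\delta$, and $p_j,q_j\ge0$. Dividing them by $R$ gives a point $c_*\in K_0$ that satisfies (b) with no error.

Hence $\theta=\delta^2/32=\varepsilon^2/(128L^2)$, and

$$N\ln(1/\theta)\le6n\ell\le0.45\cdot14n\ell.$$

Parts 1 and 3 follow. For part 2, take $\varepsilon$ equal to the right-hand side of (11). If this number exceeds $2L$, then (11) follows from Assumption 1. □

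### 3.2 Description of the algorithm

In the ellipsoid variant, the current ellipsoid is $\{c':(c'-c)^TE^{-1}(c'-c)\le1\}$.

**Algorithm 1** Global minimization with unknown asymptotes

1. Set $N=3n$, $c=0$ and $E=NI$.
2. Repeat steps 3–5 a total of $\lceil2N^2(2\ell+\ln(2\sqrt N))\rceil$ times.
3. If some coordinate $c_i$ is at or above its upper bound in $K_0$, set $h=e_i$. Otherwise, if some $c_i$ is at or below its lower bound, set $h=-e_i$.
4. If neither case occurs, compute $x$ by (9) and evaluate $g=g(x)$. Return $x$ if $g=0$. Otherwise set $h=(g_jT_j^2,\ 2g_jT_jS_j,\ -g_jS_j^2)_{j\le n}$.
5. With $s=Eh/\sqrt{h^TEh}$, set
$$c\leftarrow c-\frac{s}{N+1},\qquad E\leftarrow\frac{N^2}{N^2-1}\Big(E-\frac{2ss^T}{N+1}\Big).$$
6. Among the evaluated points that satisfy the constraints within $\varepsilon$, return one with the least value of $f_0$.

A near-optimal number of evaluations can also be combined with polynomial work. Vaidya's method [**25**] finds a point of a convex subset of $[-1,1]^N$ that contains a cube of side $\theta$. It uses $O(N\ln(N/\theta))$ separating hyperplanes and polynomially many operations. By (12), our cuts separate every trial point from the interior of $K_*$ until an $\varepsilon$-solution appears. This happens, therefore, within $O(n(\ell+\ln n))$ evaluations.

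## 4. MORE GENERAL CHANGES OF VARIABLES

### 4.1 Unknown analytic weights

**Assumption 3.** There are known numbers $W\ge1$ and $\sigma\in[0,1]$ such that the weights $w_j=-\varphi_j''/\varphi_j'$ are smooth and satisfy

$$|w_j^{(k)}(t)|\le k!\Big(\frac{W}{\rho(t)}\Big)^{k+1},\qquad \rho(t)=1+\sigma-|t|,\quad |t|<1,\quad k\ge0.$$

Weights analytic near $[-1,1]$ satisfy this with $\sigma=1$ and some $W$. The case $\sigma=0$ permits singularities at the end points, or arbitrarily close to them. For example, it includes the variables $\pm|t-d|^a$ with $|d|\ge1$ and $a\neq0$, for which $W=\max(1,|1-a|)$. It also includes $\pm\ln|t-d|$, with $W=1$.

With $\sigma=0$ and $W=72$, it further includes every positive mixture of asymptote terms,

$$\varphi_j(t)=\int_{[-1,1]}\frac{t}{1-bt}\,d\mu_j(b),\tag{13}$$

where $\mu_j$ is a finite non-zero positive measure. Indeed, let $s$ be complex with $|s-t|\le(1-|t|)/2$. Then $(1-bs)/(1-bt)$ lies within $1/2$ of $1$, so its inverse square has real part at least $2/9$. This gives

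$$|\varphi_j'(s)|\ge\tfrac29\varphi_j'(t),\qquad|\varphi_j''(s)|\le\frac{16\,\varphi_j'(t)}{1-|t|},$$

and Cauchy's estimates give the claim.

**Theorem 4.** *Let Assumptions 1–3 hold, with $L$ known and $\varepsilon\le L$. Put $A=W\ln(4/(\delta+\sigma))$. An $\varepsilon$-solution can be found with*

$$O\big(nA(A+\ell)^2\big)$$

*evaluations. It can also be found with a number of evaluations and operations polynomial in $n$, $W$ and $\ell$.*

*In particular, $O(n\ell^2)$ evaluations suffice when $\sigma=1$ and $W$ is fixed. For the variables (13), $O(n\ell^3)$ evaluations suffice, with an absolute constant.*

*Proof.* Let $J=[-1+\delta,1-\delta]$ and $D=J^n$, so that $z\in D$. The component $v_j=v_j^z$ is a function of one variable, and

$$v_j(t)=\int_t^{z_j}\exp\Big(-\int_t^sw_j\Big)ds,\qquad v_j'=w_jv_j-1.\tag{14}$$

Since $\int_JW/\rho\le2A$, we have $|v_j|\le2e^{2A}$ on $J$. Also, $v_j\ge0$ at the left end of $J$ and $v_j\le0$ at the right end.

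Divide $J$ at the points where $\rho=(1+\sigma)(1-\frac1{4W})^i$, $i=0,1,\dots$. This produces at most $8A+2=O(A)$ cells. Consider one cell, let $t_0$ be its end point nearest the origin, and put $h=\rho(t_0)/(2W)\le1$. The cell has length at most $h/2$.

By Assumption 3, $w_j$ extends analytically to the disc $|t-t_0|\le h$, and $|w_j|\le1/h$ there. Integrating the differential equation in (14) along radii extends $v_j$ to this disc, with

$$|v_j|\le e\,(|v_j(t_0)|+h)\le R:=9e^{2A}.$$

We use two standard facts about interpolation in the $r+1$ Chebyshev extreme points of an interval [**23**, Theorems 8.2 and 15.2]:

- If a function is analytic and bounded by $R$ in the Bernstein ellipse of parameter $2$, the interpolation error is at most $4R\,2^{-r}$.
- The Lebesgue constant is at most $1+\frac2\pi\ln(r+1)\le r+1$.

The ellipse of our cell lies within distance $9h/16$ of $t_0$, so it is inside the disc. Take $r=\lceil\log_2(8R/\delta)\rceil=O(A+\ell)$.

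Let the $j$-th component of $u_c$ be a continuous function of $x_j$ that is a polynomial of degree at most $r$ on each cell. Let $c$ list the values at all nodes, so that $N=O(nAr)$. Let $K_0$ be the box in which these values lie in $[-1,1]$, are non-negative at the left end of $J$, and are non-positive at the right end.

Condition (a) of Lemma 3 holds with $\Lambda=r+1$. The interpolant of $v^z/R$ gives (b). For (c), each component of $u_c$ has a cell whose end values bracket zero. By Markov's inequality for polynomials, $O(\ln(r/\theta))$ bisections in that cell give a value of modulus at most $\theta\Lambda$.

Finally $\ln(1/\theta)=O(A+\ell)$, and the two parts of Lemma 3 give the two claims. □

### 4.2 Unknown matrix asymptotes

In free material optimization the design variables are symmetric matrices, and so are the asymptotes [**20**]. The change of variables then couples all entries of a block.

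Let $x=(X_1,\dots,X_\nu)$, where $X_j$ is symmetric of order $r_j$. The number of scalar unknowns is $n=\sum_jr_j(r_j+1)/2$. We use the trace inner product. The norm $\|x\|$ is the largest spectral norm of a block, and $\Omega$ is its open unit ball. The intervening variables are

$$\varphi_j(X)=X(I-B_jX)^{-1},\qquad B_j=B_j^T,\quad\|B_j\|\le1.\tag{15}$$

If $B_j$ is invertible, this equals $D_j(D_j-X)^{-1}D_j-D_j$, with asymptote $D_j=B_j^{-1}$.

**Theorem 5.** *In this setting, let Assumption 1 hold. Suppose that $f_i=F_i\circ\varphi$ on $\Omega$, where the $B_j$ are unknown and each $F_i$ is convex on the convex hull of $\varphi(\Omega)$. Then an $\varepsilon$-solution can be found with $\lceil18n\ln(20L/\varepsilon)\rceil$ evaluations. Each iterate is obtained from a centroid by solving one algebraic Riccati equation per block.*

*Proof.* We work in one block and omit its index. Put $T=(I-X)/2$ and $S=(I+X)/2$. In place of (7), take

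$$U(X)=TPT+TAS+SA^TT-SQS,\tag{16}$$

with $P,Q$ symmetric and $A$ arbitrary. The choice $P=A=-Q$ gives the constant fields. The total number of coefficients is $N=\sum_jr_j(2r_j+1)\le4n$. Define $K_0$ by $0\preceq P,Q\preceq I$ and $\|A\|\le1$ in every block. We check the conditions of Lemma 3, with $D=\Omega$.

*Condition (a).* The matrix $\begin{pmatrix}P&A\\A^T&-Q\end{pmatrix}$ has norm at most $2$, and $T^2+S^2\preceq I$. We may therefore take $\Lambda=2$.

*Condition (b).* Differentiating (15) gives

$$D\varphi(X)[H]=(I-XB)^{-1}H(I-BX)^{-1}.\tag{17}$$

This derivative is invertible, so (3) and (4) apply. Let $Z$ be the block of $z$, and put $\Psi=\varphi(Z)$. Then $\|\Psi\|\le1/\delta$. The corresponding block of $v^z$ is

$$V(X)=(I-XB)\big(\Psi-\varphi(X)\big)(I-BX)=(I-XB)\Psi(I-BX)-X+XBX.$$

Substitute $I-BX=(I+B)T+(I-B)S$ and $X=S-T=S^2-T^2$. This puts $V$ in the form (16), with

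$$P=(I+B)\Psi(I+B)+I+B,\qquad A=(I+B)\Psi(I-B)-B,$$
$$Q=I-B-(I-B)\Psi(I-B).$$

All three matrices have norm at most $R=6/\delta$.

Integrating (17) along segments shows that $\varphi$ preserves the semidefinite order. Hence $V(-tI)\succeq0\succeq V(tI)$ for $1-\delta\le t<1$. Letting $t\to1$ gives $P,Q\succeq0$. So $(P,A,Q)/R$ satisfies the bounds defining $K_0$, and (b) holds with no error.

*Condition (c).* At an interior point of $K_0$ we have $P,Q\succ0$. In this case the Riccati equation

$$P+AY+YA^T-YQY=0$$

has a unique positive definite solution $Y$ [**14**]. Put $X=(Y-I)(Y+I)^{-1}$. Then $\|X\|<1$ and $S=YT=TY$, so

$$U(X)=T(P+AY+YA^T-YQY)T=0.$$

We obtain $\theta=\delta^2/96=\varepsilon^2/(384L^2)$. Thus $N\ln(1/\theta)\le8n\ln(20L/\varepsilon)$, and Lemma 3 completes the proof. □

### 4.3 Non-separable parametric families

For a general family of maps, the fields (3) need not span a space of small dimension. Geometric convergence is still possible if only evaluations are counted. We replace the centroid by a centerpoint obtained from a fixed-point theorem. Related centerpoint arguments appear in [**19**] for Hadamard manifolds and in [**4**] for contractions.

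Let $\Omega$ again be the cube. Consider a known family $\varphi_\lambda$, with $\lambda$ in a subset of $[-1,1]^\nu$. Each $\varphi_\lambda$ is a $C^1$ diffeomorphism defined near $\overline\Omega$, and $\varphi_\lambda(\overline\Omega)$ is convex. Let $v^{\lambda,y}$ denote the field (3) for the map $\varphi_\lambda$ and the target $y\in\overline\Omega$.

**Theorem 6.** *Suppose that $(\lambda,y)\mapsto v^{\lambda,y}(x)$ is $G$-Lipschitz in the maximum norms, for every $x\in\overline\Omega$. Let Assumption 1 hold with $L$ known. Let $f_i=F_i\circ\varphi_\lambda$, with convex $F_i$ and one unknown $\lambda$. Suppose that evaluations are available on $\overline\Omega$ and satisfy $\|g_i\|_*\le L$. Then an $\varepsilon$-solution can be found with at most*

$$1+(n+1)(n+\nu)\ln(1+2GL/\varepsilon)$$

*evaluations. No bound on the number of operations is claimed.*

*Proof.* Divide the parameter cube into cubes of side at most $\varepsilon/(GL)$. Choose one admissible pair $(\lambda,y)$ from each cube that contains one. This gives a set $\mathcal H_0$ of at most $(1+2GL/\varepsilon)^{n+\nu}$ fields. One of them, $\hat v$, is uniformly within $\varepsilon/L$ of the true field $v^{\lambda,x_*}$.

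Each vector $v^{\lambda,y}(x)$ lies in the tangent cone of $\overline\Omega$ at $x$. Indeed, it is the initial velocity of the curve $\varphi_\lambda^{-1}((1-t)\varphi_\lambda(x)+t\varphi_\lambda(y))$, which stays in $\overline\Omega$.

For a non-empty set $\mathcal H\subset\mathcal H_0$, define

$$C(x)=\bigcap\Big\{\operatorname{conv}\{v(x):v\in\mathcal H'\}:\ \mathcal H'\subset\mathcal H,\ |\mathcal H'|>\tfrac n{n+1}|\mathcal H|\Big\}.$$

Any $n+1$ of the subsets $\mathcal H'$ have a common member. By Helly's theorem, $C(x)$ is non-empty. It is also convex, and the map $C$ has a compact graph.

Apply Kakutani's theorem to

$$(x,u)\mapsto\{\Pi(x+u)\}\times C(x),$$

where $\Pi$ is the Euclidean projection onto $\overline\Omega$ and $u$ ranges over a large closed ball. At a fixed point, $u$ lies in both the normal cone and the tangent cone at $x$. Hence $u=0$, and $0\in C(x)$.

Evaluate the problem at this point $x$, and keep only those $v\in\mathcal H$ with $\langle g(x),v(x)\rangle<0$. The convex hull of their values at $x$ does not contain $0$. So at most $\frac n{n+1}|\mathcal H|$ fields remain.

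Start with $\mathcal H=\mathcal H_0$ and repeat this step. If $x$ is not an $\varepsilon$-solution, then (4) gives $\langle g(x),v^{\lambda,x_*}(x)\rangle<-\varepsilon$, and $\hat v$ is kept. On the other hand, no field survives more than $(n+1)\ln|\mathcal H_0|$ steps. This gives the bound. □

## 5. EXAMPLES AND THE COST OF FINDING THE ASYMPTOTES

The function

$$f(x)=\Big|\frac{x_1}{1-x_1/2}-x_2\Big|+\frac{|x_2|}{20}$$

is covered by Theorem 1, and its only minimizer is the origin. We have $f(\frac12,\frac23)=\frac1{30}$, whereas $f(\frac14,\frac13)>\frac1{21}$. So $f$ is not quasi-convex, and it has a sublevel set that is not star-shaped about the minimizer.

Wood's function, one of the non-separable test problems of [**12**], is

$$100(x_1^2-x_2)^2+(x_1-1)^2+90(x_3^2-x_4)^2+(x_3-1)^2+q(x_2-1,x_4-1),$$

where $q(s,t)=10.1(s^2+t^2)+19.8st$ is positive definite. Since $(\sqrt y-1)^2$ is convex, Wood's function is convex in the variables $(x_1^2,x_2,x_3^2,x_4)$ on every box with $x_1,x_3\ge0$. After the box is rescaled, Theorem 4 applies with $W=1$ and $\sigma=0$.

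One might try to learn the asymptotes first and then solve a convex problem. The next result shows that learning them can be exponentially harder than minimizing.

**Proposition 7.** *Let $n\ge2$. Consider a method, possibly randomized, that makes at most $k$ evaluations and then outputs $\tilde b\in[-1,1]^n$. There is a function $f_0$ as in Theorem 1, with $L=1$ and $m=0$, for which the probability that $f_0$ is convex in the variables (5) given by $\tilde b$ is at most $(k+1)2^{-n}$.*

*Proof.* For $s\in\{-1,1\}^n$, take $b_j=-s_j/2$ in (5) and define

$$f^s(x)=\frac1{4n}\max\Big\{0,\ \sum_js_j\varphi_j(x_j)-\frac23(n-1)\Big\}.$$

This function is convex in these variables. It is $1$-Lipschitz because $\varphi_j'\le4$.

On $\Omega$, each term $s_j\varphi_j(x_j)$ is less than $2/3$, and it is non-positive when $s_jx_j\le0$. So $f^s$ vanishes near every point of $\Omega$ outside the open orthant of $s$. It is positive and smooth near the vertex $s$.

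Suppose that $f^s$ is convex in the variables given by $\tilde b$, with weights $\tilde w_j$. Applying (2) near the vertex gives $s_j(\tilde w_j-w_j)\ge0$. The weight $-2b/(1-bt)$ of (5) is strictly decreasing in $b$, so $s_j\tilde b_j\le-1/2$ for all $j$. A correct output therefore determines $s$.

Now choose $s$ uniformly at random and fix the random choices of the method. Consider the run in which every answer is zero. Its $k$ points lie in at most $k$ open orthants, and its output is correct for at most one $s$. For every other $s$, the method follows this run and fails. Averaging gives the claim. □

## 6. CONCLUSION

If some common choice of asymptotes makes a Lipschitz problem on a box convex, then the problem can be solved globally with the same order of evaluations as a convex one. The asymptotes need not be known, and their distance from the box does not enter the bound. The same order holds for matrix asymptotes, and the cost remains polynomial for weights that satisfy Assumption 3.

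The results are worst-case bounds, and no numerical experiments are reported. Algorithm 1 stores a matrix of order $3n$, so it suits problems of moderate dimension. We leave two questions open. The first is whether $O(n\ell)$ evaluations suffice for analytic weights. The second is which further families in Theorem 6 can be handled with polynomially many operations.
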